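# Uncoded Placement Can Be Polynomially Suboptimal in Cache-Aided Coded Multicast for Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the files in a broadcast caching network are independent, equally long and equally popular, caching plain library bits is optimal within a constant factor. A natural approach to correlated files keeps this kind of placement and uses joint entropies to decide what to store. In this paper, the limits of that approach are studied for memoryless libraries and $n$ receivers. A library and a cache size are constructed for which every placement that encodes each file separately needs $\Omega(n^{1/3})$ times the optimal rate. This holds under any delivery scheme, even if each cache is jointly compressed and enlarged by a constant factor. In the other direction, jointly compressed uncoded placement with twice the memory is always within $O(\sqrt n)$ of a lower bound computed from joint entropies. No entropy-based bound improves the order of this guarantee: two libraries with identical joint entropies have rates that differ by a factor $\Omega(\sqrt n)$ when caches do not code across independent categories of files. The constructions use packets whose size grows with $n$.

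## I. Introduction

Receiver caches allow one coded transmission to serve many different requests [1]–[3]. For independent files, little is gained by also coding the cached content. With equal file sizes and uniform demands, storing plain library bits is optimal within a factor $2.00884$ [4].

Hassanzadeh, Tulino, Llorca and Erkip [5] extended the problem to correlated files, such as personalized versions of a common scene. In their scheme, CA-RAP/CM, receivers cache library packets, correlation is measured by the joint entropies of packets, and cached packets serve as references during delivery. They left order-optimality as future work. Behind that problem are two questions that do not depend on a particular delivery algorithm. Is it enough to cache pieces of the files? Do joint entropies tell how much the correlation is worth?

Related work covers a single cache [6], inner and outer bounds for general sources [7], networks with two or three files [8], and libraries whose files share independent blocks [9], [10]. These works leave both questions open for general libraries and many receivers. The closest result is due to Sun and Jafar [11], who showed that two broadcast problems with the same entropies can have different capacities. Their setting has two receivers and prescribed side information, and the gap is a constant factor.

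In this paper, we prove the following for memoryless libraries and $n$ receivers. Delivery is unrestricted, and each cache may be jointly compressed.

1. For every library and demand distribution, uncoded placement with twice the memory is within a factor $14\lceil\sqrt n\rceil$ of an entropy-based lower bound on the optimal rate (Theorem 1).
2. This order is best possible for entropy-based bounds. Two libraries with identical joint entropies can have rates that differ by a factor $\Omega(\sqrt n)$, when caches may code arbitrarily within each independent category of files but not across categories (Theorem 2).
3. Caching pieces of files is not order-optimal. For a suitable library and cache size, every placement that encodes files separately needs $\Omega(n^{1/3}/\gamma)$ times the rate achievable with $\gamma$ times less memory (Theorem 3). Hence no caching distribution and no delivery algorithm make the placement of [5] order-optimal for all libraries.

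The gaps arise because a cache can hold much information about another receiver's file and still be unable to cancel that file from a coded transmission. That mutual information need not be extractable was shown by Gács and Körner [12], and examples based on points and lines go back to Muchnik [13]. Our converse turns this effect into a cost paid once per receiver. It uses the conditionally independent copies of Zhang and Yeung [14] and a random conditioning argument of the kind found in [15].

Sec. II formulates the problem. Sec. III gives the general scheme and its guarantee, and Sec. IV constructs the libraries and proves the gaps. Secs. V and VI contain a discussion and the conclusion.

## II. Network Model and Problem Formulation

**Notation:** We write $[n]=\{1,\dots,n\}$. Logarithms are in base two.

A sender has $m$ files $W_1,\dots,W_m$. File $f$ consists of $B$ packets $W_{f,1},\dots,W_{f,B}$, each a bit string of fixed length. The library is memoryless: the vectors $(W_{1,b},\dots,W_{m,b})$, $b\in[B]$, are i.i.d. with an arbitrary distribution. For sets of files $\mathcal A$ and $\mathcal D$, let
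$$h(\mathcal A)=H\big((W_{f,1})_{f\in\mathcal A}\big),\qquad h(\mathcal D|\mathcal A)=h(\mathcal D\cup\mathcal A)-h(\mathcal A).$$

The sender reaches $n$ receivers over an error-free shared link. The entries of the demand vector $\mathbf f=(f_1,\dots,f_n)$ are i.i.d. with distribution $\mathbf q$ and independent of the library. A scheme has three components.

- **Cache Encoder:** Before the demands are known, receiver $u$ is given a function $Z_u$ of the library with $H(Z_u)\le MB$.
- **Multicast Encoder:** For each $\mathbf f$, the sender maps the library to a word $X_{\mathbf f}$ of a binary prefix-free code.
- **Multicast Decoders:** Receiver $u$ estimates $W_{f_u}$ from $(\mathbf f,X_{\mathbf f},Z_u)$.

A cache is charged only its entropy, so joint compression of its content is always allowed. Randomized placements are covered by fixing their randomness.

**Definition 1.** A rate $R$ is *achievable* if there are schemes with $B\to\infty$ whose error probability vanishes for every $\mathbf f$ and whose expected codeword length is at most $RB+o(B)$. The infimum of the achievable rates is $R^*(M)$.

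**Definition 2.** A placement is

- *uncoded* if each $Z_u$ consists of the library bits in a fixed set of positions;
- *file-wise* if $Z_u=(Z_{u,f})_{f\in[m]}$, where $Z_{u,f}$ is any function of $W_f$;
- *category-wise*, for a partition of the library into mutually independent categories, if $Z_u=(Z_{u,c})_c$, where $Z_{u,c}$ is any function of the files in category $c$.

The optimal rates under these restrictions satisfy
$$R^*(M)\le R_{\rm cat}(M)\le R_{\rm file}(M)\le R_{\rm unc}(M).$$
The placement of [5] is uncoded. File-wise placement also includes lossy descriptions and hashes of individual files.

**Remark 1.** We average the error probability and codeword length over the library, as in [8], whereas [5] takes the worst realization. Theorems 2 and 3 hold under both criteria, since the schemes in their proofs have fixed length and zero error.

## III. Entropy-Based Uncoded Caching and Coded Multicast Delivery

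This section gives a scheme for an arbitrary library. Its components are a coded multicast encoder and a greedy rule, guided by a lower bound, that selects the files to be cached. Rounding affects $o(B)$ packet indices, on which the requested packets are sent directly.

### A. Coded Multicast Encoder

We use a deterministic form of the scheme in [2]. Given an integer $a\ge1$, split $[B]$ into $a^n$ equal segments labeled by $x\in[a]^n$. Receiver $u$ *holds* segment $x$ if $x_u=1$, so it holds a fraction $1/a$ of the segments.

**Lemma 1.** *Suppose that for each segment $x$ and receiver $v$ there is a message $Q_v(x)$, of $\lambda$ bits per packet index, that every holder of $x$ can compute. Then rate $a\lambda$ suffices to give every receiver $u$ all of its messages $Q_u(x)$.*

*Proof.* Let $y^{v\to i}$ denote $y$ with coordinate $v$ replaced by $i$. For each $y\in[a]^n$ and $i\in\{2,\dots,a\}$, send
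$$\bigoplus_{v:\,y_v=1}Q_v(y^{v\to i}).$$
The rate is $(a-1)\lambda$. If $x_u=1$, receiver $u$ computes $Q_u(x)$ itself. If $x_u=i\ne1$, it uses the transmission indexed by $(x^{u\to1},i)$. That transmission contains $Q_u(x)$, and all its other terms belong to segments that $u$ holds. ∎

### B. Entropy-Based Lower Bound

Draw $j$ independent demand vectors $\mathbf f^1,\dots,\mathbf f^j$. For $s\in[n]$, let
$$\psi(s,j)=\mathbb E\Big[\max\, h(\mathcal D_1\cup\dots\cup\mathcal D_j)\Big],$$
where each $\mathcal D_i$ ranges over the sets of at most $s$ files requested in $\mathbf f^i$. Define
$$\Phi(M)=\sup_{s\in[n],\ j\ge1}\frac{\psi(s,j)-sM}{j}.\tag{1}$$
Letting $j\to\infty$ shows that $\Phi(M)\ge0$. The library enters (1) only through $h$. The next lemma adapts the cut-set bound of [1].

**Lemma 2.** $R^*(M)\ge\Phi(M)$.

*Proof.* Choose maximizing sets $\mathcal D_i$, and reorder each $\mathbf f^i$ so that its first $s$ entries include $\mathcal D_i$. Draw one independent uniform permutation $\pi$ of $[n]$. In each reordered vector, assign the $u$-th entry to receiver $\pi(u)$.

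The resulting vector $\mathbf g^i$ is a uniformly random rearrangement of $\mathbf f^i$, so it has the original demand distribution. The caches of $\pi(1),\dots,\pi(s)$ and the codewords $X_{\mathbf g^i}$ allow all selected files to be decoded. For fixed demands and $\pi$, Fano's inequality gives
$$B\,h(\mathcal D_1\cup\dots\cup\mathcal D_j)\le sMB+\sum_{i=1}^j H(X_{\mathbf g^i})+o(B).$$
Taking expectations yields $\psi(s,j)\le sM+jR$ for every achievable $R$. ∎

### C. Greedy Reference Selection

For a set of files $\mathcal A$, let $g_s(\mathcal A)=\mathbb E[\max_{\mathcal D}h(\mathcal D|\mathcal A)]$, where $\mathcal D$ ranges over the sets of at most $s$ files requested in one demand vector.

**Lemma 3.** *Let $\rho>\Phi(M)$, $\kappa>1$ and $s\in[n]$. There is a random set of files $\mathcal A$ with*
$$\mathbb E\,g_s(\mathcal A)\le\kappa\rho,\qquad \mathbb E\,h(\mathcal A)\le\frac{\kappa}{\kappa-1}\,sM .$$

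*Proof.* Start with $\mathcal A_0=\emptyset$. To form $\mathcal A_{i+1}$, draw a fresh demand vector and add to $\mathcal A_i$ a set $\mathcal D$ of at most $s$ requested files that maximizes $h(\mathcal D|\mathcal A_i)$. Then $\mathbb E\,h(\mathcal A_j)=\sum_{i<j}\mathbb E\,g_s(\mathcal A_i)$.

Since $h$ is bounded, there is a first $j\ge0$ with $\mathbb E\,g_s(\mathcal A_j)\le\kappa\rho$. By this choice and (1),
$$\kappa\rho j\le\mathbb E\,h(\mathcal A_j)\le sM+\rho j .$$
Eliminating $\rho j$ proves the claim for $\mathcal A=\mathcal A_j$. ∎

### D. Performance of the Scheme

**Theorem 1.** *For every memoryless library, demand distribution, number of receivers $n$ and cache size $M$,*
$$R_{\rm unc}(2M)\le14\lceil\sqrt n\rceil\,\Phi(M)\le14\lceil\sqrt n\rceil\,R^*(M).$$

*Proof.* Let $t=\lceil\sqrt n\rceil$ and $a=4t$. Fix two sets of files $\mathcal A$ and $\mathcal A'$. Each receiver caches the files in $\mathcal A$ entirely, and the files in $\mathcal A'$ on the segments it holds. This uses memory at most $h(\mathcal A)+h(\mathcal A')/(4t)$.

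By the Slepian–Wolf theorem [16], an i.i.d. sequence can be described at any rate above its conditional entropy given the decoder's side information. The description is a function of that sequence alone. Delivery uses this twice.

First, on each segment, the sender describes all requested files relative to $\mathcal A'$. The requests split into at most $t$ groups of size at most $t$, so expected rate $t\,g_t(\mathcal A')$ suffices. Every receiver now knows all requested files on the segments it holds.

Second, let $Q_u(x)$ describe file $f_u$ on segment $x$ relative to $\mathcal A$, padded to rate $\max_v h(\{f_v\}|\mathcal A)$. All holders of $x$ can compute it. Lemma 1 delivers these messages at expected rate $4t\,g_1(\mathcal A)$, after which each receiver decodes its file.

Now fix $\rho>\Phi(M)$. Take $\mathcal A$ and $\mathcal A'$ from Lemma 3 with $(s,\kappa)=(1,3)$ and $(t,2)$, respectively. Divide the packet indices among the finitely many values of $(\mathcal A,\mathcal A')$ in proportion to their probabilities. The memory is at most $3M/2+2tM/(4t)=2M$, and the rate is at most $2t\rho+12t\rho$. Let $\rho\downarrow\Phi(M)$ and apply Lemma 2. ∎

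## IV. Scene Libraries and Polynomial Rate Gaps

We now construct libraries on which a polynomial loss cannot be avoided. An example shows the mechanism.

**Example 1.** Two receivers request the packets $(V_1,S_1(V_1))$ and $(V_2,S_2(V_2))$. Here $S_1,S_2$ are random polynomials over a large field, and $V_1,V_2$ are random points from a small subset of it. Each receiver has cached the other's polynomial.

If the packets were instead $(V_1,S_1(v))$ and $(V_2,S_2(v))$ for a fixed point $v$, each cache would carry exactly the same amount of information about the other packet. In that case $S_1(v)\oplus S_2(v)$ is immediately useful to both receivers. In the original case, receiver 1 must also learn $V_2$ to cancel $S_2(V_2)$. The points are short, but their cost accumulates when a transmission combines many requests.

### A. Library Construction

The parameters are integers $t\ge8$, $r$ and $k$, and
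$$\ell=8\lceil\log(16t)\rceil,\qquad \mathbb F=\mathbb F_{2^{r\ell}}.$$
There are $C=n^2$ categories with $t^3$ files each, so $m=Ct^3$. Demands are uniform.

Give each file $f$ a set $\mathcal V_f\subset\mathbb F$ of size $2^\ell$ and a fixed element $v_f\in\mathcal V_f$. Within a category these sets are disjoint, which is possible because $t^32^\ell\le2^{r\ell}$ for the values of $r$ below. Fix also a set $\mathcal N\subset\mathbb F$ of size $2^{k\ell}$, with $\mathcal N=\{0\}$ if $k=0$.

For every packet index, draw the following independently:

- for each category, a *scene* $S=(S',S'')$, a uniformly random pair of polynomials over $\mathbb F$ of degree less than $t$;
- for each file $f$, a uniform *viewpoint* $V\in\mathcal V_f$ and a uniform *tag* $N\in\mathcal N$.

The *view* of a file is $Y=S'(V)+N\,S''(V)$, where $S$ is the scene of its category. We use three libraries.

| Library | $t$ | $r$ | $k$ | Packet of file $f$ |
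|---|---|---|---|---|
| $\mathcal L_0$ | $\lceil n^{1/2}\rceil$ | $t$ | $0$ | $(V,\ S'(v_f))$ |
| $\mathcal L_1$ | $\lceil n^{1/2}\rceil$ | $t$ | $0$ | $(V,\ Y)$ |
| $\mathcal L_2$ | $\lceil n^{1/3}\rceil$ | $t^2$ | $t$ | $(N,\ Y)$ |

We assume $n\ge64$ for $\mathcal L_0$ and $\mathcal L_1$, and $n\ge512$ for $\mathcal L_2$. Identifying $\mathcal V_f$, $\mathcal N$ and $\mathbb F$ with bit strings makes every file a sequence of i.i.d. uniform bits, as in [5]. In all cases,
$$rt\ge n,\qquad (k+2)/r\le1/4 .\tag{2}$$
The cache size of interest is $M_0=Crt\ell/16$.

### B. Two Information Inequalities

In this subsection we fix one file $W$. The symbols $S,V,N,Y$ denote its length-$B$ sequences of scenes, viewpoints, tags and views, and subscripts are packet indices. Put $O=(V,N,Y)$.

The first inequality says that anything which nearly determines a view must reveal either much of the scene or much of the viewpoint.

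**Lemma 4.** *In $\mathcal L_1$ and $\mathcal L_2$, every finite random variable $T$ satisfies*
$$r\ell B\le H(O|T)+\frac1t I(S;T)+r\,I(V;S,T)+rB\log(2t).$$

*Proof.* Given $(S,T)$, draw $t$ independent copies $O^1,\dots,O^t$ from the conditional distribution of $O$. Call copy $i$ a *repeat at $b$* if $V^i_b\in\{V^1_b,\dots,V^{i-1}_b\}$, and let $p_{i,b}$ be the probability of this event.

Each copy gives one linear equation in the $2t$ coefficients of $S_b$. Equations with distinct viewpoints are linearly independent, because their coefficients on $S'_b$ are rows of a Vandermonde matrix. Hence
$$H(S|O^1,\dots,O^t)\le r\ell\Big(tB+\sum_{i,b}p_{i,b}\Big).$$
Also, $2tr\ell B-I(S;T)=H(S|T)\le tH(O|T)+H(S|O^1,\dots,O^t)$. Therefore
$$tr\ell B\le tH(O|T)+I(S;T)+r\ell\sum_{i,b}p_{i,b}.\tag{3}$$

To bound the repeats, describe $V^i_b$ by a repeat flag, followed by either the index of an earlier copy or $\ell$ bits. By conditional independence,
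$$H(V_b|S,T)=H(V^i_b|S,T,V_b^1,\dots,V_b^{i-1})\le\log(2t)+(1-p_{i,b})\ell .$$
The sum of the left side over $b$ is at least $H(V|S,T)=\ell B-I(V;S,T)$. Thus, for each $i$,
$$\ell\sum_b p_{i,b}\le I(V;S,T)+B\log(2t).$$
Substitute this into (3) and divide by $t$. ∎

The second inequality says that in $\mathcal L_2$, a description of a single file must spend about $k$ bits for each bit it reveals about the viewpoint.

**Lemma 5.** *In $\mathcal L_2$, every function $Z$ of the file $W$ satisfies*
$$I(V;Z|S)\le\frac1kH(Z|S)+3B .$$

*Proof.* First let $B=1$, and let $U$ be any finite random variable for which $U-W-(S,V)$ is a Markov chain. Define the random ratios
$$\alpha=\frac{P(U|W)}{P(U)},\qquad\beta=\frac{P(U|S,V)}{P(U)},\qquad\sigma=\frac{P(U|S)}{P(U)} .$$
Summing over the supports gives $\mathbb E[\beta/\alpha]\le1$ and $\mathbb E[1/\sigma]\le1$.

The ratio $\beta$ is the average of $P(U|w)/P(U)$ over the $2^{k\ell}$ packets
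$$w=\big(x,\ Y+(x-N)S''(V)\big),\qquad x\in\mathcal N.$$
The choice $x=N$ gives $w=W$. Given $(U,W)$, the value $S''(V)$ is uniform on $\mathbb F$, so for $x\ne N$ the second coordinate of $w$ is uniform. Since $W$ is uniform, $P(U|w)/P(U)$ has average one over $\mathcal N\times\mathbb F$. It follows that
$$\mathbb E[\beta\,|\,U,W]\le2^{-k\ell}\alpha+1.\tag{4}$$

Let $\mathcal H$ be the event $\alpha>2^{k\ell}$, which is determined by $(U,W)$, and let $p=P(\mathcal H)$. On $\mathcal H$, (4) and Jensen's inequality give $\mathbb E[\log(\alpha/\beta)|U,W]\ge k\ell-1$. Outside $\mathcal H$ we use $\log(\alpha/\beta)\ge-\beta/\alpha$. Hence
$$I(U;W|S,V)=\mathbb E\log(\alpha/\beta)\ge pk\ell-2 .$$

Next, $\beta/\sigma=2^\ell P(V|U,S)\le2^\ell$, and we use this bound on $\mathcal H$. Outside $\mathcal H$, (4) gives $\mathbb E[\log\beta|U,W]\le1$, and we use $\log(1/\sigma)\le1/\sigma$. Hence
$$I(U;V|S)=\mathbb E\log(\beta/\sigma)\le p\ell+2 .$$
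Eliminating $p$ and using $k\ge2$, we obtain
$$I(U;V|S)\le\frac1kI(U;V,W|S)+3.\tag{5}$$

For general $B$, put $U_b=(Z,S_{-b},V_{<b},W_{<b})$, where $S_{-b}$ omits index $b$. This is a function of $W_b$ and of variables with other indices, so $U_b-W_b-(S_b,V_b)$ is a Markov chain. The chain rule and independence across indices give
$$I(V;Z|S)\le\sum_b I(U_b;V_b|S_b),$$
$$\sum_b I(U_b;V_b,W_b|S_b)=I(Z;V,W|S)=H(Z|S).$$
Summing (5) over $b$ completes the proof. ∎

### C. Lower Bound on the Delivery Rate

Announcing the viewpoints of all requested files takes rate $n\ell$. We show that a constant fraction of this rate is necessary.

**Proposition 1.** $R_{\rm cat}(M_0;\mathcal L_1)\ge n\ell/12$ *and* $R_{\rm file}(M_0;\mathcal L_2)\ge n\ell/12$.

*Proof.* Consider schemes of the stated type that achieve rate $R$. In both cases the placement is category-wise.

Draw $\mathbf f$ uniformly among the demand vectors whose entries lie in distinct categories $c_1,\dots,c_n$. Under uniform demands, this event has probability at least $1-\binom n2/C\ge1/2$. Hence
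$$\Delta:=\mathbb E\,H(X_{\mathbf f})\le2RB+o(B).$$
Draw a receiver $u$ uniformly and independently. Given $u$, the file $f_u$ is uniform on $[m]$. Below, information quantities are computed for fixed $(\mathbf f,u)$, and $\mathbb E$ averages over this pair. We write $X=X_{\mathbf f}$ and let $\mathbf S$ denote all the scenes.

*Step 1: Pooling a few caches.* For any receivers $u_1,\dots,u_t$,
$$\sum_{i=1}^t I(X;Z_{u_i}|\mathbf S,Z_{u_1},\dots,Z_{u_{i-1}})\le H(X).$$
Average this over $\mathbf f$ and over independent uniform $u_1,\dots,u_t$. Some term $i$ has mean at most $\Delta/t$, and this remains true for some fixed value of $(u_1,\dots,u_{i-1})$. We obtain a fixed set $\mathcal P$ of at most $t-1$ receivers such that $J=(\mathbf S,(Z_v)_{v\in\mathcal P})$ satisfies
$$\mathbb E\,I(X;Z_u|J)\le\Delta/t.\tag{6}$$

Let $\Omega_c$ collect all the variables of category $c$. Since the placement is category-wise, $J=(J_c)_c$, where $J_c$ consists of the scenes of category $c$ and $(Z_{v,c})_{v\in\mathcal P}$. Each $J_c$ is a function of $\Omega_c$, so the $\Omega_c$ remain independent given $J$.

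Now write $c=c_u$, and let $W,S,V,O$ refer to file $f_u$. The subscript $-c$ denotes all categories other than $c$. We apply Lemma 4 to
$$T=(X,\ Z_{u,c},\ J_{-c}).$$

*Step 2: $T$ reveals little about the scene.* Since $S$ is independent of $J_{-c}$, we have $I(S;T)\le H(X)+H(Z_{u,c})$. The entropies of the $C$ independent parts of $Z_u$ sum to at most $M_0B$. Thus
$$\mathbb E\,I(S;T)\le\Delta+rt\ell B/16.\tag{7}$$

*Step 3: $T$ nearly determines the view.* The pair $(T,Z_{u,-c})$ contains $(X,Z_u)$, so Fano's inequality gives
$$H(W|T)\le I(W;Z_{u,-c}|T)+o(B).$$
Moreover,
$$\begin{aligned}
I(W;Z_{u,-c}|T)&\le I(X,W,Z_{u,c},J_c;\,Z_{u,-c}\,|\,J_{-c})\\
&=I(X;Z_{u,-c}\,|\,J,Z_{u,c},W)\\
&\le I(X;Z_u,W\,|\,J)\\
&\le I(X;Z_u|J)+H(W|S).
\end{aligned}$$
The equality holds because $(W,Z_{u,c},J_c)$ is independent of $(Z_{u,-c},J_{-c})$. By construction, $H(W|S)\le(k+1)\ell B$ and $H(O|W)\le\ell B$. With (6), this gives
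$$\mathbb E\,H(O|T)\le\Delta/t+(k+2)\ell B+o(B).\tag{8}$$

*Step 4: $T$ and the scene reveal little about the viewpoint.* Let $\bar Z$ be the caches of the receivers in $\mathcal P\cup\{u\}$, so that $H(\bar Z)\le tM_0B$. Since $V$ is independent of $\mathbf S$,
$$\begin{aligned}
I(V;S,T)&\le I(V;J,Z_{u,c})+I(V;X|J,Z_{u,c})\\
&\le I(V;\bar Z|\mathbf S)+I(\Omega_c;X|J).
\end{aligned}$$
The requested categories are distinct and conditionally independent given $J$. Therefore $\sum_{v=1}^n I(\Omega_{c_v};X|J)\le H(X)$, and the second term has mean at most $\Delta/n$.

For the first term, fix $u$ and let $V^{(f)}$ denote the viewpoints of file $f$. These are independent given $\mathbf S$. In $\mathcal L_1$ it follows that
$$\frac1m\sum_f I(V^{(f)};\bar Z|\mathbf S)\le\frac{tM_0B}{m}=\frac{\ell B}{16}.$$

In $\mathcal L_2$ the placement is file-wise, so $\bar Z=(\bar Z_f)_f$ with $\bar Z_f$ a function of $W_f$. The pairs $(V^{(f)},\bar Z_f)$ are independent given $\mathbf S$. Lemma 5 then gives
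$$\frac1m\sum_f I(V^{(f)};\bar Z|\mathbf S)\le\frac{H(\bar Z|\mathbf S)}{km}+3B\le\frac{tM_0B}{km}+3B=\frac{\ell B}{16}+3B.$$
In both cases,
$$\mathbb E\,I(V;S,T)\le\Delta/n+\ell B/16+3B.\tag{9}$$

*Step 5: Combining the bounds.* Average Lemma 4, insert (7)–(9), divide by $r\ell B$, and let $B\to\infty$:
$$1\le\frac{4R}{rt\ell}+\frac{2R}{n\ell}+\frac{k+2}{r}+\frac18+\frac{\log(16t)}{\ell}.$$
By (2) and the choice of $\ell$, the right side is at most $6R/(n\ell)+1/2$. Hence $R\ge n\ell/12$. ∎

### D. Performance Gaps

**Theorem 2.** *Let $n\ge64$ and let demands be uniform. Every set of packets has the same joint entropy in $\mathcal L_0$ as in $\mathcal L_1$. Nevertheless, for every integer $\gamma\ge1$,*
$$R_{\rm cat}(M_0;\mathcal L_1)\ \ge\ \frac{n\ell}{12}\ \ge\ \frac{\sqrt n}{900\,\gamma}\,R_{\rm unc}(M_0/\gamma;\mathcal L_0).$$

*Proof.* Take $j$ packets with the same index and category. Their viewpoints have entropy $j\ell$. Given the viewpoints, in either library their second coordinates are values of $S'$ at $j$ distinct points. The joint entropy is therefore $j\ell+\min\{j,t\}\,r\ell$ in both. Entropies add across categories and indices.

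For $\mathcal L_0$, apply Lemma 1 twice.

- With $a=32\gamma$, holders cache the second coordinates of $t$ files in each category. These take $t^2\ell$ bits per category and index, and they determine $S'$. Delivering $S'(v_{f_u})$ to each receiver $u$ takes rate at most $32\gamma t\ell$.
- With $a=32\gamma t$, holders cache all viewpoints, which take $t^3\ell$ bits per category and index. Delivering the requested ones takes rate at most $32\gamma t\ell$.

Each part uses memory $M_0/(2\gamma)$, and the placement is uncoded. The total rate is at most $64\gamma t\ell\le72\gamma\ell\sqrt n$, since $t\le\frac98\sqrt n$. Proposition 1 completes the proof. ∎

**Remark 2.** Let $\Phi'(M)$ be any lower bound on $R^*(M)$ that depends on the library only through its joint entropies. It takes the same value on $\mathcal L_0$ and $\mathcal L_1$. Theorem 2 with $\gamma=2$ gives
$$R_{\rm unc}(M_0;\mathcal L_1)\ge\frac{\sqrt n}{1800}\,\Phi'(M_0/2).$$
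Thus no such bound can replace $\Phi$ in Theorem 1 with a factor of smaller order.

**Theorem 3.** *Let $n\ge512$ and let demands be uniform. For the library $\mathcal L_2$ and every integer $\gamma\ge1$,*
$$R_{\rm unc}(M_0)\ \ge\ R_{\rm file}(M_0)\ \ge\ \frac{n\ell}{12}\ \ge\ \frac{n^{1/3}}{3500\,\gamma}\,R^*(M_0/\gamma).$$

*Proof.* For each category and index, the sender finds a scene $\hat S$ and viewpoints $\hat V$ that are consistent with all packets of the category. Such a choice exists. Taking the first in a fixed order makes it a function of the library. Apply Lemma 1 twice.

- With $a=96\gamma$, holders cache the chosen scene and all chosen viewpoints. These take $2tr\ell+t^3\ell=3t^3\ell$ bits per category and index. The message for a receiver is the pair $(\hat S'(\hat V),\hat S''(\hat V))$ of its file. Delivery takes rate at most $192\gamma t^2\ell$.
- With $a=32\gamma t$, holders cache all tags, which take $t^4\ell$ bits per category and index. Delivering the requested tags takes rate at most $32\gamma t^2\ell$.

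Each receiver recovers its view as $Y=\hat S'(\hat V)+N\hat S''(\hat V)$. Each part uses memory $M_0/(2\gamma)$. The total rate is at most $224\gamma t^2\ell\le284\gamma\ell\,n^{2/3}$, since $t\le\frac98n^{1/3}$. Proposition 1 completes the proof. ∎

## V. Discussion

For $n\ge512$, Theorems 1 and 3 show that the worst-case value of $R_{\rm unc}(2M)/R^*(M)$ lies between $n^{1/3}/7000$ and $14\lceil\sqrt n\rceil$. The same holds for file-wise placement. The exact exponent remains open.

The efficient scheme in Theorem 3 caches scenes and viewpoints, which the sender infers from many files together. A file-wise cache can also store information about the viewpoints, but by Lemma 5 it pays about $n^{1/3}$ times as much for it. Compressing the cache afterwards does not recover this loss.

Theorem 2 is restricted to category-wise placement. This class includes any joint compression of a category followed by any coded placement within it. We have not proved the lower bound for caches that mix independent categories. Theorem 2 does imply that, at cache size $M_0$, at least one of the ratios
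$$\frac{R^*(\mathcal L_1)}{R^*(\mathcal L_0)}\qquad\text{and}\qquad\frac{R_{\rm cat}(\mathcal L_1)}{R^*(\mathcal L_1)}$$
is at least $n^{1/4}/30$. So either joint entropies also fail to predict the unrestricted rate, or mixing independent content in the caches gives a polynomial gain.

The gaps are asymptotic, and the constants are not optimized. Libraries $\mathcal L_0$ and $\mathcal L_1$ have $O(n^{7/2})$ files and packets of $O(\sqrt n\log n)$ bits. Library $\mathcal L_2$ has $O(n^3)$ files and packets of $O(n^{2/3}\log n)$ bits. We claim no polynomial gap for packets of bounded size.

## VI. Conclusion

We have shown that the order-optimality of uncoded placement does not extend from independent files to general memoryless correlated libraries. Encoding files separately can lose a factor $\Omega(n^{1/3})$ despite optimal delivery, joint compression of each cache and a constant-factor increase in memory. With doubled memory, jointly compressed uncoded placement never loses more than $O(\sqrt n)$, and no converse based only on joint entropies can certify a smaller order. Closing the gap between the two exponents and extending Theorem 2 to unrestricted placement are left for future work.
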